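# Exponential Saddle Escape Times for Random-Subspace SQP on Cone-Constrained Quadratic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the first-order guarantee of zeroth-order random-subspace sequential quadratic programming (ZO-RS-SQP) cannot be upgraded to efficient escape from saddle points. We give a quadratic program in $\mathbb R^n$ with Hessian eigenvalues $\pm1$ and one linear inequality constraint. From an open set of starting points, the method approaches a strict saddle and, with high probability, stays above the saddle value for $e^{(1-\epsilon)nL}$ iterations. The proximal parameter $L$ and the subspace dimension $d$ need only exceed a constant depending on $\epsilon$. We also determine the exact exponent for any fixed quadratic form on any polyhedral cone, padded with free variables of a common curvature, provided that the apex is the only KKT point and is not a minimizer. If the multiplier test is switched off, $d,L\to\infty$, and $d/n\to0$, then the worst-case expected escape time is $\exp((\Gamma+o(1))nL)$. Here $\Gamma$ is the depth of the deepest well of $-1/R$ on the cone, and $R$ is the Rayleigh quotient.

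## I. Introduction

We consider quadratic programs of the form

$$\min_{x\in\mathbb R^n}\ q(x):=\tfrac12x^\top Hx\quad\text{s.t.}\quad Bx\le0,\tag{1}$$

where $H$ is symmetric and $q$ takes a negative value on the feasible cone. The origin is then a KKT point with a feasible direction of negative curvature. Problem (1) is the basic model of a saddle at which active constraints have zero multipliers, so that strict complementarity fails.

Zhang and Zardini [1] introduced ZO-RS-SQP, which solves a proximal SQP subproblem in a fresh random $d$-dimensional subspace at every iteration. Their main theorem bounds the average KKT gap over $T$ iterations by $O(\sqrt{n/(dT)})$. Like the guarantees for related constrained subspace methods [2], [3], this bound does not distinguish minimizers from saddles.

One might hope for more. Without constraints, perturbed two-point methods escape strict saddles in polynomial time [4], and randomized coordinate descent avoids nondegenerate saddles almost surely [5]. With constraints, positive results hold under strict complementarity or an active-manifold condition [6], [7]. In the opposite direction, Nouiehed, Lee, and Razaviyayn [8] showed that projected gradient descent can converge to a strict saddle from an open set when there is a single linear constraint. They conjectured that noise does not help. For linear constraints, projected gradient descent is ZO-RS-SQP with $d=n$. How long does the method take to escape when the subspace is random?

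The answer depends on the direction $x_t/\|x_t\|$ of the iterate. The objective never increases, but this direction behaves like a particle at inverse temperature $nL$ in the potential

$$V(x)=-\frac{\|x\|^2}{x^\top Hx}.$$

Inequality constraints can create wells in this potential. While the direction remains in a well, the iterate contracts toward the saddle.

We prove three results.

1. For any $H$ and $B$, we give a non-asymptotic exponential lower bound on the time needed to leave a well (Theorem 2). It allows rejection sampling and holds for all $L$ and $d\le n$ above explicit thresholds.
2. We determine the exponent of the worst-case expected escape time, with any number of wells (Theorem 3). This result concerns a fixed problem padded with free variables, whose only KKT point is the origin. It assumes no rejection and takes the limit $d,L\to\infty$, $d/n\to0$.
3. We give an example with one constraint and exponent exactly $nL$ (Theorem 4). Its lower bound carries over to a problem satisfying the assumptions of [1] with dimension-free constants.

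Earlier negative results have different causes. The hardness results of [8], [9] do not explain our example, in which an eigenvector of $H$ is an escape direction. Du et al. [10] slow down gradient descent with a long chain of saddles. Lucchi et al. [11] find exponential dimension dependence for unconstrained random search, which rarely samples a direction of negative curvature. The preprint [12] studies escape without strict complementarity for a perturbed method in sparse optimization.

Our proof of Theorem 3 follows the approach of Freidlin and Wentzell [13], and the exponent is an analogue of Hajek's critical depth for simulated annealing [14]. Azizian et al. [15] use this approach for stochastic gradient descent, where the traps are local minima of the objective. Here the method is monotone and the traps are directions of approach to a single KKT point. To our knowledge, the potential $V$ and the resulting bounds are new. We do not treat curved constraints.

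## II. Preliminaries

Let $B\in\mathbb R^{m\times n}$ with $m\ge1$, and let $C:=\{x:Bx\le0\}$. Norms are Euclidean or spectral. We scale the problem so that $\|H\|\le1$. The proximal parameter $L\ge2$ is therefore measured relative to the curvature at the saddle. Throughout, $\beta:=nL$.

### A. Random-Subspace SQP on a Cone

Central differences are exact for (1), so ZO-RS-SQP takes the following form for every smoothing radius. At $x\in C\setminus\{0\}$, it draws a standard Gaussian matrix $G\in\mathbb R^{n\times d}$ and computes

$$\Delta=\arg\min\left\{x^\top H\Delta+\tfrac L2\|\Delta\|^2:\ \Delta\in\operatorname{range}G,\ x+\Delta\in C\right\}.$$

The draw is accepted if the multiplier $\mu$ satisfies $\|\mu\|_\infty\le M$, and is repeated otherwise. The next iterate is $x^+=x+\Delta$. The subproblem is always feasible, so every draw is accepted when $M=\infty$.

Let $P$ be the orthogonal projector onto $\operatorname{range}G$. The optimality conditions are

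$$L\Delta=-Pr,\qquad r:=Hx+B^\top\mu,\qquad\mu\ge0,\qquad\mu^\top B(x+\Delta)=0.$$

With $\sigma:=-\mu^\top Bx\ge0$, they give $-x^\top H\Delta=L\|\Delta\|^2+\sigma$. Consequently,

$$\|Pr\|=L\|\Delta\|\le\|PHx\|\le\|x\|,\qquad\sigma\le\|x\|^2/L,\tag{2}$$

$$q(x^+)\le q(x)-(L-\tfrac12)\|\Delta\|^2.\tag{3}$$

They also give $q(x^+)-q(x)\le(1-\frac1{2L})x^\top H\Delta$. Hence the Armijo variant of [1] produces the same iterates whenever its sufficient-decrease constant is at most $1-\frac1{2L}$.

By (2), the iterates never equal zero. The *escape time* is

$$\tau:=\min\{t\ge1:q(x_t)<0\}.$$

### B. Gaussian Matrices

Rotation invariance and $\mathbb E\|G\|_F^2=nd$ give $\mathbb E[GG^\top\mid P]=nP$. By Jensen's inequality (cf. [16]), every nonnegative, lower semicontinuous, convex function $\varphi$ satisfies

$$\mathbb E\varphi(nP)\le\mathbb E\varphi(GG^\top).\tag{4}$$

For a standard Gaussian $N\times k$ matrix with $k\le N$, each of the events $s_{\min}<\sqrt N-\sqrt k-u$ and $s_{\max}>\sqrt N+\sqrt k+u$ has probability at most $e^{-u^2/2}$ [17, Thm. II.13]. In particular, for a fixed subspace $\mathcal W$ of dimension at most $d/16$,

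$$\mathbb P\left(\|G^\top w\|^2\ge\tfrac d4\|w\|^2\ \text{ for all }w\in\mathcal W\right)\ge1-e^{-d/32}.\tag{5}$$

## III. Critical Directions and the Escape Barrier

For $x\in C\setminus\{0\}$, define

$$R(x):=\frac{x^\top Hx}{\|x\|^2},\qquad\omega(x):=\min_{\mu\ge0}\frac{\|Hx-R(x)x+B^\top\mu\|}{\|x\|},$$

and let $V(x):=-1/R(x)$ where $R(x)>0$. These functions are continuous and invariant under positive scaling.

By (2), $R$ differs from $R(x)$ by at most $4/L$ on the segment $[x,x^+]$. Thus, if $R(x)\ge a>0$ and $L\ge8/a$, then

$$R(x')\ge\frac a2,\qquad|V(x')-V(x)|\le\frac8{La^2}\qquad\text{for all }x'\in[x,x^+].\tag{6}$$

**Definition 1 (Critical direction).** A point $x\in C\setminus\{0\}$ is *critical* if $\omega(x)=0$. In that case $R(x)$ is a *critical value*.

Critical directions are the cone-constrained eigenvectors studied by Seeger [18]. Taking the inner product with $x$ shows that their multipliers satisfy $\mu^\top Bx=0$. The critical directions with $R=0$ are exactly the nonzero KKT points of (1).

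**Definition 2 (Barrier).** Let $\bar R(x)$ be the infimum of $\max R$ over continuous paths in $C\setminus\{0\}$ from $x$ to $\{q<0\}$. Set

$$\Gamma:=\sup\left\{\frac1{R(x)}-\frac1{\bar R(x)}:\ x\text{ critical},\ R(x)>0\right\},$$

with $\Gamma:=0$ if there is no such $x$.

## IV. Escape-Time Analysis

### A. One-Step Estimate

For $\epsilon\in(0,\frac12]$ and $a,\omega_0,p\in(0,1]$, consider the conditions

$$L\ge\frac{160}{\epsilon a\omega_0^2},\qquad\frac{40}{\epsilon\omega_0^2}\left[(m+1)\log\frac4\epsilon+\log\frac1p\right]\le d\le n.\tag{7}$$

**Theorem 1 (Exponential drift).** Suppose (7) holds. Let $x\in C\setminus\{0\}$ satisfy $R(x)\ge a$ and $\omega(x)\ge\omega_0$, and suppose that a draw at $x$ is accepted with probability at least $p$. Then

$$\mathbb E\exp\big((1-\epsilon)\beta\,[V(x^+)-V(x)]\big)\le\tfrac12.$$

*Proof.* Rescale so that $\|x\|=1$. Write $R=R(x)$, $\theta=1-\epsilon$, and $\delta=1/(La)$, so that $1/L\le\delta\le\epsilon\omega_0^2/160$. We first consider a single draw, without conditioning on acceptance.

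The function $(x,s)\mapsto\|x\|^2/s$ is convex for $s>0$. Apply its tangent inequality at $(x,R)$ to the point $(x^+,2q(x^+))$, which is allowed by (6). Together with (3), this gives

$$V(x^+)-V(x)\le-\frac{2x^\top\Delta}R-\frac{(2L-1)\|\Delta\|^2}{R^2}.$$

Set $v=r/R$. Since $\Delta=-RPv/L$,

$$\beta[V(x^+)-V(x)]\le2x^\top(nP)v-(2-\delta)\,v^\top(nP)v.\tag{8}$$

The vector $v$ depends on $P$ through the multiplier, so we confine it to a deterministic set. Let $\mathcal W$ be the projection onto $x^\perp$ of the span of $Hx$ and the rows of $B$. Then $\dim\mathcal W\le m+1$, and $v=\alpha x+w$ with $w\in\mathcal W$ and $\alpha=1-\sigma/R\in[1-\delta,1]$. Moreover, $\|v-x\|\ge\omega_0/R\ge\omega_0$, so $\|w\|^2\ge\omega_0^2/2$.

Let $\mathcal V$ be the set of all vectors $\alpha x+w$ with these properties, and define

$$\Psi(Y):=\sup_{v\in\mathcal V}\left[2x^\top Yv-(2-\delta)v^\top Yv\right].$$

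This is a supremum of linear functions of $Y$. By (4) and (8), it suffices to bound $\mathbb Ee^{\theta\Psi(GG^\top)}$.

Let $\xi=G^\top x$ and $\zeta=G^\top w$. At $Y=GG^\top$, the bracket equals

$$\big(2\alpha-(2-\delta)\alpha^2\big)\|\xi\|^2+2\big(1-(2-\delta)\alpha\big)\xi^\top\zeta-(2-\delta)\|\zeta\|^2.$$

The first coefficient is at most $3\delta$, and $|1-(2-\delta)\alpha|\le1$. Let $\Pi$ project onto $G^\top\mathcal W$, and let $s$ be the least singular value of $G^\top$ on $\mathcal W$. Using $2|\xi^\top\zeta|\le\|\Pi\xi\|^2/(2-\epsilon)+(2-\epsilon)\|\zeta\|^2$, we obtain

$$\theta\Psi(GG^\top)\le3\delta\|\xi\|^2+\frac{\theta}{2-\epsilon}\|\Pi\xi\|^2-\frac{\epsilon\omega_0^2}5s^2.$$

Because $x\perp\mathcal W$, the standard Gaussian vector $\xi$ is independent of $(\Pi,s)$. Also $6\delta+2\theta/(2-\epsilon)\le1-\epsilon/4$. Integrating over $\xi$ and then applying (5) gives

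$$\mathbb Ee^{\theta\Psi(GG^\top)}\le\left(\frac4\epsilon\right)^{\frac{m+1}2}(1-6\delta)^{-d/2}\left(e^{-\epsilon\omega_0^2d/20}+e^{-d/32}\right).$$

Since $(1-6\delta)^{-d/2}\le e^{4\delta d}$, the right-hand side is at most

$$2(4/\epsilon)^{(m+1)/2}e^{-\epsilon\omega_0^2d/40}\le p/2.$$

Conditioning on acceptance multiplies the expectation by at most $1/p$. ∎

### B. Lower Bound for One Well

**Theorem 2 (Trapping).** Let $0<a\le a_1<b$, and let $\mathcal B$ be a union of connected components of $\{x\in C\setminus\{0\}:R(x)<b\}$. Suppose that

1. $R\ge a$ on $\mathcal B$, and $\omega\ge\omega_0$ on $\mathcal B\cap\{R\ge a_1\}$;
2. $x_0\in\mathcal B$ and $R(x_0)\le a_1$;
3. the acceptance probability is at least $p$ on $\mathcal B\cap\{q\le q(x_0)\}$, and (7) holds.

Let $\tau_{\mathcal B}\le\tau$ be the first exit time from $\mathcal B$. Then, for every integer $T\ge1$,

$$\mathbb P(\tau_{\mathcal B}\le T)\le2T\exp\left(\frac{16n}{a^2}-(1-\epsilon)\,nL\left(\frac1{a_1}-\frac1b\right)\right),\tag{9}$$

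$$\mathbb E\left[\|x_T\|^2\,\mathbf 1\{T<\tau_{\mathcal B}\}\right]\le\frac{\|x_0\|^2}a\exp\left(-\frac{adT}{288\,nL}\right).\tag{10}$$

*Proof.* Let $\Xi_t=\exp((1-\epsilon)\beta[V(x_t)+1/a_1])$ for $t<\tau_{\mathcal B}$, and let $\Xi_t=0$ afterwards. Use Theorem 1 when $R(x_t)\ge a_1$, and (6) otherwise. This gives

$$\mathbb E\,\Xi_{t+1}\le\tfrac12\mathbb E\,\Xi_t+e^{8n/a^2}.$$

Since $\Xi_0\le1$, we have $\mathbb E\,\Xi_t\le2e^{8n/a^2}$ for all $t$.

If $\tau_{\mathcal B}=t+1$, the segment $[x_t,x_{t+1}]$ contains a point with $R\ge b$. By (6),

$$\Xi_t\ge\exp\left((1-\epsilon)\beta(1/a_1-1/b)-8n/a^2\right).$$

Markov's inequality and a sum over $t<T$ prove (9).

For (10), take $x\in\mathcal B$ with $q(x)\le q(x_0)$. By (2), $\|r\|\ge x^\top r/\|x\|\ge R(x)\|x\|/2$. The vector $r$ lies in a fixed subspace of dimension at most $m+1$. Furthermore, $P\succeq GG^\top/\|G\|^2$, and $\|G\|^2\le9n$ except with probability $e^{-n/2}$.

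By (5), we therefore have $\|Pr\|^2\ge\frac d{36n}\|r\|^2$ except with probability $2e^{-d/32}\le p/2$. Conditional on acceptance, this inequality holds with probability at least $\frac12$. When it holds, (3) gives

$$q(x)-q(x^+)\ge\frac{\|Pr\|^2}{2L}\ge\frac{ad}{144\,nL}\,q(x).$$

In all cases $0<q(x^+)\le q(x)$. Iterating and using $a\|x\|^2\le2q(x)\le\|x\|^2$ on $\mathcal B$ proves (10). ∎

### C. The Exact Exponent

To let $n$ grow with the geometry held fixed, we add free variables.

**Assumption 1 (Padding).** Write $x=(y,z)\in\mathbb R^k\times\mathbb R^{n-k}$. Then $H=H_0\oplus\nu I$ and $B=[B_0\ \ 0]$, where $k$, $H_0$, $B_0$, and $\nu$ are fixed.

**Assumption 2 (Isolated saddle).** The origin is the only KKT point of (1), and it is not a minimizer.

No constraint qualification is required, and critical directions need not be isolated.

Let $\pi(x):=(y,\|z\|)/\|x\|$ and $X:=\pi(C\setminus\{0\})$. The set $X$ is compact and path-connected. We regard it as lying in the first $k+1$ coordinates of $\mathbb R^n$. The functions $R$, $\omega$, and $\bar R$ depend only on $\pi(x)$, so $\Gamma$ does not depend on $n>k$.

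**Theorem 3 (Escape exponent).** Suppose Assumptions 1 and 2 hold and $M=\infty$. Along any sequence of parameters with $d\to\infty$, $L\to\infty$, and $d/n\to0$,

$$\frac1{nL}\log\sup_{x_0\in C\setminus\{0\}}\mathbb E_{x_0}\tau\ \longrightarrow\ \Gamma.$$

*Proof.* The Appendix defines a cost $c(u,v)$ on $X$ that satisfies the triangle inequality. Lemma 1 converts this cost into a lower bound on transition probabilities, and Lemma 2 relates it to $V$. The cost to or from a set means the infimum over that set.

Fix $\epsilon\in(0,\frac12]$. All estimates below hold sufficiently far along the sequence, uniformly in the starting point. We say that $x_t$ visits a subset of $X$ when $\pi(x_t)$ lies in it.

*Step 1: Neighborhoods.* By Lemma 2(c), the critical points of $X$ with $R>0$ form finitely many compact, path-connected components $Z_1,\dots,Z_\ell$. On $Z_i$, the function $V$ has a constant value $V_i$.

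By Assumption 2 and Lemma 2(a), $c(u,\{R<0\})=0$ whenever $R(u)\le0$. Lemma 1 and compactness give $\rho\in(0,1]$ such that

$$\mathbb P_x(\tau\le\beta)\ge e^{-\epsilon\beta}\qquad\text{whenever }R(x)\le\rho.\tag{11}$$

Decrease $\rho$ so that it lies below every positive critical value. Set $Z_0=\{R\le\rho/2\}$ and $O_0=\{R<\rho\}$.

The set $\{R\le\rho\}\subset X$ is compact and semialgebraic, so its components are compact and path-connected. By Lemma 2(a), a minimizer of $R$ on such a component is critical, and hence has $R<0$. Thus every point of $\{R\le\rho\}$ can be joined to $\{R<0\}$ within that set.

For $i\ge1$ and $0\le j\le\ell$, define $\Theta_{ij}=-1/\inf\max R$, where the infimum is over paths from $Z_i$ to $Z_j$. By the preceding paragraph,

$$\Gamma=\max_{i\ge1}(\Theta_{i0}-V_i)\qquad\text{if }\ell\ge1.$$

For nonempty $A\subset\{1,\dots,\ell\}$, let $\Theta_A=\min\{\Theta_{ij}:i\in A,\ j\notin A\}$. Here and below, $j\notin A$ includes $j=0$.

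For $i\ge1$, let $O_i$ be a small open metric neighborhood of $Z_i$ in $X$. By Lemma 2(b), we may arrange that $O_0,\dots,O_\ell$ have disjoint closures and that

$$|V(u)-V_i|\le\epsilon,\qquad c(u,Z_i)\le\epsilon\qquad\text{for }u\in\overline{O_i}.$$

Outside $\bigcup_jO_j$ we have $R\ge\rho$ and $\omega\ge\omega_0$ for some $\omega_0>0$.

*Step 2: Transitions cannot be too likely.* Start outside $O_0$, and let $\varsigma\ge1$ be the time of the next visit to $\bigcup_jO_j$. Apply Theorem 1 with $a=\rho$, $p=1$, and $\epsilon\rho$ in place of $\epsilon$. It shows that

$$2^t\exp\big((1-\epsilon\rho)\beta V(x_t)\big),\qquad t\ge1,$$

stopped at $\varsigma$, is a supermartingale. Since $-2/\rho\le V\le0$ up to that time, we obtain $\mathbb P(\varsigma>t)\le2^{1-t}e^{2\beta/\rho}$. Hence

$$\mathbb E\varsigma=O(\beta).\tag{12}$$

Suppose the excursion goes from $O_i$ to $O_j$, where $i\ge1$ and $j\ne i$. Interpolating the iterates and extending at both ends produces a path from $Z_i$ to $Z_j$. By (6) and Step 1,

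$$\max_{1\le t\le\varsigma}V(x_t)\ge\Theta_{ij}-2\epsilon-o(1),\qquad V(x_1)\le V_i+\epsilon+o(1).$$

Since $\Theta_{ij}-V_i\le1/\rho$, the maximal inequality for nonnegative supermartingales gives

$$\mathbb P_x(\pi(x_\varsigma)\in O_j)\le e^{-\beta(\Theta_{ij}-V_i-5\epsilon)}\qquad\text{for }\pi(x)\in O_i.\tag{13}$$

*Step 3: Every cut has a matching transition.* We claim that each nonempty $A$ contains an index $i$ such that

$$\mathbb P_x\Big(\text{visit }\bigcup_{j\notin A}O_j\text{ within }\beta\text{ steps}\Big)\ge e^{-\beta(\Theta_A-V_i+3\epsilon)}\qquad\text{for }\pi(x)\in O_i.\tag{14}$$

Choose a path from $\bigcup_{i\in A}Z_i$ to $\bigcup_{j\notin A}Z_j$, stopped if it reaches $Z_0$, along which $V\le\Theta_A+\epsilon$. Consider two properties of a point $u$ on this path:

- $c(Z_i,u)\le V(u)-V_i$ for some $i\in A$;
- $c(u,Z_j)=0$ for some $j\notin A$.

Both define closed sets by Lemma 2(b). By Lemma 2(d) at level $\rho/2$, these sets cover the path. The initial point has the first property and the final point has the second. By connectedness, some point has both.

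The triangle inequality and Lemma 2(c) now give $c(u',Z_j)\le\Theta_A-V_i+2\epsilon$ for all $u'\in\overline{O_i}$. Lemma 1 proves (14).

*Step 4: Counting transitions.* Let $\tau_0\le\tau$ be the time of the first visit to $O_0$. Apply (14) to $A=\{1,\dots,\ell\}$, remove the resulting index, and repeat. Together with (12), this shows that $\sup_x\mathbb E_x\tau_0<\infty$.

Let $N_i$ be the expected number of visits to $O_i$ before $\tau_0$. Set

$$\psi_i:=V_i+\beta^{-1}\log N_i\quad(i\ge1),\qquad\psi_0:=-\infty.$$

Record the indices of the visited neighborhoods up to and including time $\tau_0$. Let $\operatorname{Out}(A)$ and $\operatorname{In}(A)$ be the expected numbers of times that this record leaves and enters $A$. By (13),

$$\operatorname{Out}(A)\le\ell^2e^{\beta(\max_{i\in A}\psi_i-\Theta_A+5\epsilon)},\qquad\operatorname{In}(A)\le\ell^2e^{\beta(\max_{j\notin A}\psi_j-\Theta_A+5\epsilon)}.\tag{15}$$

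At most $\beta$ visits occur in the $\beta$ steps preceding any one exit. Hence (14) gives

$$\operatorname{Out}(A)\ge\beta^{-1}e^{\beta(\min_{i\in A}\psi_i-\Theta_A-3\epsilon)}.$$

Entries and exits alternate, so $\operatorname{Out}(A)\le1+\operatorname{In}(A)$. It follows that

$$\min_{i\in A}\psi_i\le\max\Big\{\Theta_A,\ \max_{j\notin A}\psi_j\Big\}+9\epsilon.\tag{16}$$

If $\pi(x_0)\in O_j$ with $j\notin A$, then $\operatorname{Out}(A)=\operatorname{In}(A)$, and $\Theta_A$ can be deleted from (16).

*Step 5: Upper bound.* Fix $i\ge1$ and begin with $A=\{i\}$. Any set containing $i$ has $\Theta_A\le\Theta_{i0}$. As long as $\max_{j\notin A}\psi_j>\Theta_{i0}$, add a maximizing index to $A$. By (16), each addition lowers $\min_A\psi$ by at most $9\epsilon$. When the procedure stops, (16) gives

$$\psi_i\le\Theta_{i0}+9\ell\epsilon,\qquad\text{so}\qquad N_i\le e^{\beta(\Gamma+9\ell\epsilon)}.$$

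By (12), $\mathbb E\tau_0\le O(\beta)(1+\sum_iN_i)$. Repeated trials using (11) then give

$$\sup_x\mathbb E_x\tau\le O(\beta)\,e^{\beta(\Gamma+(9\ell+1)\epsilon)}.$$

*Step 6: Lower bound.* If $\ell=0$, use $\tau\ge1$. Otherwise choose $i^*$ with $\Theta_{i^*0}-V_{i^*}=\Gamma$, and start in $Z_{i^*}$.

Let $A^*=\{i\ge1:\Theta_{i0}\ge\Theta_{i^*0}\}$. Concatenation of paths gives $\Theta_{i0}\le\max\{\Theta_{ij},\Theta_{j0}\}$ for $i,j\ge1$. Therefore $\Theta_{A^*}\ge\Theta_{i^*0}$. Since $\operatorname{Out}(A^*)\ge1$, (15) supplies an index $i$ with $\psi_i\ge\Theta_{i^*0}-6\epsilon$.

Begin with $A=\{i\}$, and add an index maximizing $\psi_j$ over $j\notin A$ until $i^*\in A$. At each addition, (16) holds without $\Theta_A$. Thus $\psi_{i^*}\ge\Theta_{i^*0}-9\ell\epsilon$, and

$$\mathbb E\tau\ge N_{i^*}\ge e^{\beta(\Gamma-9\ell\epsilon)}.$$

Since $\ell$ does not depend on $\epsilon$, the theorem follows. ∎

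**Remark 1 (Role of inequality constraints).** If $C$ is a subspace, the critical directions are the eigenvectors of $H$ compressed to $C$. Each one with $R>0$ is joined to a negative eigenvector by a quarter circle along which $R$ decreases. Hence $\Gamma=0$. A positive barrier requires an inequality that is not an implicit equality.

## V. An Example with One Constraint

Consider

$$\min_{x\in\mathbb R^n}\ \tfrac12\|x\|^2-(x^{(1)})^2\quad\text{s.t.}\quad-\tfrac12\big(\sqrt3\,x^{(1)}+x^{(2)}\big)\le0,\tag{17}$$

where $x^{(i)}$ denotes the $i$th coordinate. The first coordinate vector is feasible and has curvature $-1$. Let $u^\circ=(-\frac12,\frac{\sqrt3}2,0,\dots,0)$, for which $R(u^\circ)=\frac12$.

**Theorem 4 (Exponential escape time).** The following hold for (17).

(a) For every $\epsilon\in(0,1)$ there are constants $K$ and $a_1>\frac12$, depending only on $\epsilon$, with the following property. Let $L\ge K$, $K\le d\le n$, and $3\le M\le\infty$. Let $x_0$ be feasible, with $\|x_0\|\le1$, $x_0^{(1)}<0$, and $R(x_0)\le a_1$. Set $T=\lfloor e^{(1-\epsilon)nL}\rfloor$. With probability at least $1-3e^{-\epsilon nL/2}$,

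$$\tau>T\qquad\text{and}\qquad\|x_T\|^2\le e^{-T/(nL)}.$$

(b) If $x_0=u^\circ$, $M=\infty$, $d,L\to\infty$, and $d/n\to0$, then $(\log\tau)/(nL)\to1$ in probability.

*Proof.* For a unit vector $u$, we have $R(u)=1-2(u^{(1)})^2$. If $u$ is feasible and $u^{(1)}\le0$, then $u^{(2)}\ge\sqrt3|u^{(1)}|$. Hence $|u^{(1)}|\le\frac12$ and $R(u)\ge\frac12$.

A critical direction with $\mu=0$ is an eigenvector of $H$, so $R=\pm1$. If $\mu>0$, the constraint is active and the second coordinate of the critical equation reads $(1-R)u^{(2)}=\mu/2$. Thus $R<1$ and $u^{(2)}>0$, and coordinates $3,\dots,n$ vanish. This forces $u=u^\circ$, which is indeed critical with $\mu=\sqrt3/2$.

The critical values are therefore $-1$, $\frac12$, and $1$, so Assumptions 1 and 2 hold. Every feasible path from $u^\circ$ to $\{q<0\}$ crosses $\{x^{(1)}=0\}$, where $R=1$. Hence $\Gamma=2-1=1$.

For (a), choose $\frac12<a_1<b<1$ and $\epsilon'\in(0,\frac12]$ with

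$$(1-\epsilon')(1/a_1-1/b)\ge1-\epsilon/4.$$

Take $a=\frac12$ and $\mathcal B=\{x\in C:x^{(1)}<0,\ R(x)<b\}$. By compactness of $X$, the function $\omega$ has a positive lower bound on $\{a_1\le R\le b\}$ that does not depend on $n$.

We next check the acceptance probability. On $\mathcal B\cap\{q\le q(x_0)\}$ we have $\|Hx\|=\|x\|\le\sqrt2$. By (2), $\mu\|PB^\top\|\le2\|PHx\|$. A reflection exchanges the unit vectors $B^\top$ and $Hx/\|Hx\|$, so $\|PB^\top\|\ge\|PHx\|/\|Hx\|$ with probability at least $\frac12$. On that event $\mu\le2\sqrt2<3$ almost surely. We may therefore take $p=\frac12$.

For large $K$, Theorem 2 applies with $\epsilon'$ in place of $\epsilon$, and (9) gives $\mathbb P(\tau_{\mathcal B}\le T)\le2e^{-\epsilon nL/2}$. For $d\ge1152$, (10) and Markov's inequality give

$$\mathbb P\left(T<\tau_{\mathcal B},\ \|x_T\|^2>e^{-T/(nL)}\right)\le2e^{-T/(nL)}.$$

This is at most $e^{-\epsilon nL/2}$ for large $K$, which proves (a).

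In (b), the lower bound follows from (a). The upper bound follows from Theorem 3 and Markov's inequality. ∎

**Remark 2 (The assumptions of [1]).** Add $[\|x\|-2]_+^2$ to the objective of (17). The resulting objective is coercive, has a $3$-Lipschitz gradient, and has minimum value $-4$. The constraint has a constant unit gradient. Thus Assumptions 1–3 of [1] hold with constants independent of $n$.

If the smoothing radius is at most $\frac12$, every query made from $\mathcal B\cap\{q\le q(x_0)\}$ lies in the ball of radius $2$. Part (a) therefore applies unchanged. With high probability, the method reaches a KKT gap, measured with multiplier zero, that is doubly exponentially small in $n$ while its objective gap still exceeds $4$.

## VI. Conclusion and Future Work

ZO-RS-SQP has no saddle-escape guarantee polynomial in the dimension, even with one linear constraint and Hessian eigenvalues $\pm1$. Larger subspaces do not remove the obstruction, since the lower bound holds up to $d=n$. In the setting of Theorem 3, the exponent is exactly $nL$ times the barrier of the reciprocal Rayleigh quotient. We have not determined the exact exponent for bounded $L$, bounded $d$, $d$ proportional to $n$, or finite $M$. Its extension to curved constraints also remains open.

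## Appendix

We work in the setting of Theorem 3. For vectors $r,w$ with $r^\top w<0$, define

$$I(r,w):=\frac12\left(\frac{\|w\|^2}{-r^\top w}-1-\log\frac{-r^\top w}{\|r\|^2}\right).$$

Let $D$ be the linear map that fixes $r^\perp$ pointwise and sends $r/\|r\|$ to $-w/\sqrt{-r^\top w}$. Set $W=DD^\top$. Direct computation gives

$$Wr=-w,\qquad\operatorname{KL}\big(\mathcal N(0,W)\,\|\,\mathcal N(0,\mathrm{Id})\big)=I(r,w).\tag{18}$$

Thus $I$ is smooth and nonnegative, vanishes at $w=-r$, and is unchanged when both arguments are scaled together.

An *arc* is a pair of smooth maps $\gamma:[0,S]\to\{\lambda u:\lambda>0,\ u\in X\}$ and $\bar\mu:[0,S]\to\mathbb R^m_+$ such that

$$\bar\mu^\top B\gamma=0,\qquad\bar r^\top\dot\gamma<0,\qquad\text{where }\bar r:=H\gamma+B^\top\bar\mu.$$

It leads from $\pi(\gamma(0))$ to $\pi(\gamma(S))$ and has cost $\int_0^SI(\bar r,\dot\gamma)\,ds$. Let $c(u,v)\in[0,\infty]$ be the infimum of the total cost of finite chains of arcs from $u$ to $v$, with $c(u,u)=0$.

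**Lemma 1 (Following a chain of arcs).** Let $F\subset X$ be compact and $O\subset X$ open. Suppose $c(u,O)<J$ for every $u\in F$. Then there is an open set $O'\supset F$ such that, sufficiently far along the sequence,

$$\mathbb P_x\big(\pi(x_t)\in O\text{ for some }t\le\beta\big)\ge e^{-\beta J}\qquad\text{whenever }\pi(x)\in O'.$$

*Proof.* First consider one arc, scaled so that $\|\gamma(0)\|=1$. The method commutes with positive scaling and, in law, with rotations of $z$. We may thus assume $x_0\in X$. Below, $K$ denotes constants depending only on the arc and the fixed problem data.

Set $h=d/\beta$. For $0\le t<\lfloor S/h\rfloor$, replace $G$ at step $t$ by $DG$, where $D$ is built from $(\bar r(th),\dot\gamma(th))$. Call the resulting law $\mathbb Q$. By (18),

$$\operatorname{KL}(\mathbb Q\|\mathbb P)=\beta\left(\int_0^SI(\bar r,\dot\gamma)\,ds+o(1)\right).\tag{19}$$

We show that the iterates follow $\gamma$ under $\mathbb Q$. Condition on $x=x_t$, and let $Q$ project onto $\mathcal S=\mathbb R^{k+1}+\mathbb Rx$. This space contains $Hx$, $r$, and $\xi:=x-\gamma(th)$. Also, $Q$ commutes with $D$, and $\|D\|,\|D^{-1}\|\le K$.

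If $U$ is an orthonormal basis of $\operatorname{range}G$, the projector used by the modified step is

$$\widetilde P=DU(U^\top D^\top DU)^{-1}U^\top D^\top.$$

Since $D^\top D-\mathrm{Id}$ is supported on $\mathcal S$, the middle inverse differs from the identity by at most $K\|QPQ\|$. Hence

$$\|Q\widetilde PQ-DQPQD^\top\|\le K\|QPQ\|^2.$$

By (4), $\mathbb E\|\frac ndQPQ-Q\|_F^2\le K/d$. It follows that

$$\chi:=\left\|\tfrac ndQ\widetilde PQ-WQ\right\|\qquad\text{satisfies}\qquad\mathbb E\chi\le K(d^{-1/2}+d/n)=o(1).$$

Suppose first that $\chi\le\frac12\lambda_{\min}(W)$. Then the inequality $\|\widetilde Pr\|\le\|\widetilde PHx\|$ from (2) implies $\|r\|\le K\|x\|$. Therefore

$$\xi^\top W^{-1}\Delta\le-h\,\xi^\top r+Kh\chi\|\xi\|\|x\|.$$

Feasibility and complementarity give

$$\xi^\top(r-\bar r)=\xi^\top H\xi+(\mu-\bar\mu)^\top B(x-\gamma)\ge-\|\xi\|^2-\sigma.$$

Since $W^{-1}\dot\gamma=-\bar r$ and $\sigma\le\|x\|^2/L$, we obtain

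$$\xi^\top W^{-1}(\Delta-h\dot\gamma)\le h\|\xi\|^2+Kh(\chi+1/L)(1+\|\xi\|^2).\tag{20}$$

If instead $\chi>\frac12\lambda_{\min}(W)$, then $1\le K\chi$, and (20) follows from

$$|\xi^\top W^{-1}\Delta|\le\|\widetilde PW^{-1}\xi\|\,\|\widetilde PHx\|/L\le Kh(1+\chi)\|\xi\|\|x\|.$$

In both cases, $\|\Delta\|^2\le K(h/L)(1+\chi)\|x\|^2$.

The next error is $\xi+\Delta-h\dot\gamma+O(h^2)$, and $W^{-1}$ changes by $O(h)$ in one step. Thus $\phi_t:=\mathbb E_{\mathbb Q}[\xi^\top W^{-1}\xi]$ satisfies $\phi_{t+1}\le(1+Kh)\phi_t+o(h)$. Iterating gives

$$\mathbb E_{\mathbb Q}\|x_{\lfloor S/h\rfloor}-\gamma(S)\|^2\le K\|x_0-\gamma(0)\|^2+o(1).$$

Let $\mathcal E$ be the event that $\pi(x_{\lfloor S/h\rfloor})$ lies in a prescribed neighborhood of $\pi(\gamma(S))$. Its $\mathbb Q$-probability is arbitrarily close to one when $x_0$ is close enough to $\gamma(0)$. The data-processing inequality gives

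$$\log\mathbb P(\mathcal E)\ge-\frac{\operatorname{KL}(\mathbb Q\|\mathbb P)+\log2}{\mathbb Q(\mathcal E)}.$$

By (19), $-\beta^{-1}\log\mathbb P(\mathcal E)$ therefore exceeds the cost of the arc by at most an arbitrarily small amount.

For a finite chain of arcs, choose the neighborhoods backward from $O$ and apply the Markov property. The total number of steps is $O(\beta/d)$, which is eventually at most $\beta$. A finite cover of $F$ completes the proof. ∎

**Lemma 2 (Geometry of the cost).** Let $X_+=\{u\in X:R(u)>0\}$.

(a) If $u\in X$ is not critical, there is a continuous path $u_s$ starting at $u$ along which $R$ strictly decreases and $c(u,u_s)=o(s)$.

(b) For each $\rho>0$ there is $K$ such that $c(u,v)\le K\|u-v\|$ for all sufficiently close $u,v\in X\cap\{R\ge\rho\}$. In particular, $c$ is continuous on $X_+\times X_+$ as a map into $[0,\infty]$.

(c) The critical points in $X_+$ form finitely many compact, path-connected components. On each component, $R$ is constant and $c$ vanishes.

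(d) If $R(u)\ge\rho>0$, there is $v$ with $R(v)\ge\rho$ that is either critical or has $R(v)=\rho$, and that satisfies

$$c(u,v)=0,\qquad c(v,u)\le V(u)-V(v).$$

*Proof.* (a) Choose $\mu\ge0$ with $\mu^\top Bu=0$ to minimize the norm of $r=Hu+B^\top\mu$. Optimality gives $(Br)_i\ge0$ for every active constraint, and $\mu^\top Br=0$. Writing $R=R(u)$, we have

$$r^\top u=R,\qquad r^\top Hu=\|r\|^2,\qquad\|r\|^2-R^2=\|r-Ru\|^2>0.$$

For small $s$, the point $u-sr$ is feasible and complementary to $\mu$. Its $(k+1)$st coordinate is $1-s\nu$ times that of $u$, so it remains nonnegative. This segment is therefore an arc, with cost $o(s)$ because $I(r,-r)=0$. Along $u_s:=\pi(u-sr)$, the derivative of $R$ at $s=0$ is $-2(\|r\|^2-R^2)<0$.

(b) Let $w=(v-u)/\|v-u\|$ and $\lambda=4/\rho$. Use $\bar\mu=0$ and

$$\gamma(s)=e^{-\lambda s}(u+sw),\qquad0\le s\le\|v-u\|.$$

If $u$ and $v$ are close, then $2q(u+sw)\ge\rho/2$. After removing the common factor $e^{-\lambda s}$, we have $-\bar r^\top\dot\gamma\ge1$, $\|\bar r\|\le1$, and $\|\dot\gamma\|\le\lambda+1$. Hence $I\le(\lambda+1)^2/2$. Continuity follows from the triangle inequality.

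(c) For a set $E$ of constraint indices and an eigenvalue $\lambda>0$ of $H$ compressed to $\ker B_E$, consider the conditions

$$B_Ex=0,\qquad Hx+B_E^\top\mu_E=\lambda x\quad\text{for some }\mu_E\ge0.$$

They define a polyhedral subcone of the cone generated by $X$. The critical points in $X_+$ are exactly the unit vectors in these finitely many subcones. Hence there are finitely many components, each compact and with constant $R=\lambda$. Any two points of a component are joined by finitely many segments, each avoiding the origin and lying in one subcone.

Parametrize such a segment by $x(s)$, $s\in[0,1]$, and interpolate its multipliers linearly to obtain $\mu(s)$. For small $\alpha>0$, take

$$\gamma(s)=e^{-\lambda s}x(\alpha s),\qquad\bar\mu(s)=e^{-\lambda s}\mu(\alpha s),\qquad0\le s\le1/\alpha.$$

Then $\bar r=\lambda\gamma$ and $\|\dot\gamma+\bar r\|=O(\alpha)\|\bar r\|$, so $I=O(\alpha^2)$. The total cost is $O(\alpha)$, which tends to zero.

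(d) We first reverse the step in (a) at a noncritical point $u\in X_+$. Let $\kappa=2(\|r\|^2-R^2)/R^2$. By the computation in (a),

$$V(u)-V(u_s)=\kappa s+o(s).$$

With $\lambda=2\|r\|^2/R$, consider

$$\gamma(t)=e^{-\lambda t}\big(u-(s-t)r\big),\qquad\bar\mu(t)=e^{-\lambda t}\mu,\qquad0\le t\le s.$$

Along this path, $(\bar r,\dot\gamma)=(r,r-\lambda u)+O(s)$. Moreover,

$$r^\top(r-\lambda u)=-\|r\|^2,\qquad\|r-\lambda u\|^2=\frac{4\|r\|^4}{R^2}-3\|r\|^2.$$

Thus the path is an arc for small $s$, and $I(r,r-\lambda u)=\kappa$. We conclude that

$$c(u,u_s)=o(s),\qquad c(u_s,u)\le V(u)-V(u_s)+o(s).\tag{21}$$

Now fix $u$ as in (d). For $\eta>0$, let $F_\eta$ be the set of points $v$ with $R(v)\ge\rho$ and

$$c(u,v)\le\eta\,[V(u)-V(v)],\qquad c(v,u)\le(1+\eta)[V(u)-V(v)].$$

This set contains $u$ and is compact by (b). Let $v_\eta$ minimize $V$ on it. If $v_\eta$ were noncritical with $R(v_\eta)>\rho$, then (21) at $v_\eta$ and the triangle inequality would give a point of $F_\eta$ with smaller $V$. Hence $v_\eta$ is critical or has $R(v_\eta)=\rho$. By (b), any limit point of $v_\eta$ as $\eta\to0$ has the required properties. ∎
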